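\documentclass{amsart}
\usepackage{amssymb,mathrsfs,bm,booktabs,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notations}[theorem]{Notations}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\Sc}[1]{\mathscr{S}_\tria^{0,#1}}
\newcommand{\Sd}[1]{\mathscr{S}_\tria^{-1,#1}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\BDM}{\mathrm{BDM}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
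\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\title[Operator preconditioning on a single mesh]{Operator preconditioning on a single mesh: the stable boundary element pairings on closed surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Operator preconditioning needs a test space that is in stable duality with the trial space. For shape regular, arbitrarily graded triangulations of a closed Lipschitz polyhedral surface, and for all fixed degrees, we determine when the standard continuous and discontinuous boundary elements on one and the same mesh form such a pair in $H^s\times H^{-s}$, $s\in[0,1]$. With five exceptions, the degrees decide. The exceptions are continuous linears tested with piecewise constants, and discontinuous elements of degree $k\in\{0,1,2,4\}$ tested with continuous elements of degree $k+2$. Their stability is equivalent to an isoperimetric inequality for suitably colourable patches. They are unstable under uniform red refinement. They are stable, and have local biorthogonal bases, whenever every triangle is a bounded number of steps away from an edge whose endpoints both have odd valence. For mesh sizes tending to zero, we derive the corresponding classification of the Raviart--Thomas and Brezzi--Douglas--Marini pairings in $H^{-1/2}(\Div)$.
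\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the duality pairing on which operator preconditioning (\cite{Hip06}) rests. We ask when it can be discretized with standard spaces on a \emph{single} mesh.

Let $\Gamma$ be the connected boundary of a bounded Lipschitz polyhedron in $\R^3$. For $s\in[0,1]$ let
\[
H^s:=[L_2(\Gamma),H^1(\Gamma)]_{s,2},\qquad H^{-s}:=(H^s)'.
\]
Given a conforming, shape regular triangulation $\tria$ of $\Gamma$, let $\Sc{\ell}\subset H^s$ be the continuous piecewise polynomials of degree $\ell\ge1$, and $\Sd{m}\subset H^{-s}$ the discontinuous ones of degree $m\ge0$.

For an operator discretized on a trial space $\V_\tria$, an operator preconditioner reads $D_\tria^{-1}B_\tria(D_\tria')^{-1}$. Here $B_\tria$ discretizes an operator of opposite order on a space $\W_\tria$ of equal dimension, and $D_\tria\colon\V_\tria\to\W_\tria'$ is the $L_2$-pairing, which has to be uniformly boundedly invertible. If $\W_\tria$ is sought inside a standard \emph{test space} on $\tria$, then the best possible value of $\|D_\tria^{-1}\|^{-1}$ is
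\begin{align*}
\beta_s^+(\ell,m)&:=\inf_{u\in\Sc{\ell}}\ \sup_{g\in\Sd{m}}\frac{\langle u,g\rangle}{\|u\|_{s}\|g\|_{-s}}&&\text{(positive order)},\\
\beta_s^-(\ell,m)&:=\inf_{g\in\Sd{m}}\ \sup_{u\in\Sc{\ell}}\frac{\langle u,g\rangle}{\|u\|_{s}\|g\|_{-s}}&&\text{(negative order)}.
\end{align*}
A pair is \emph{stable} on a family of meshes when its constant is bounded away from zero.

The most natural pair, $\Sc1$ tested with $\Sd0$, can be singular. The same holds for the Raviart--Thomas space tested with itself (\cite{CN02}). The classical remedy is a dual mesh (\cite{Ste02,BC07}; see \cite{HEAA26} for higher order). Stevenson and van Veneti\"e avoid it by adding bubble functions, which contribute a sparse term to the preconditioner (\cite{SvVa,SvVb}), or by using continuous elements on both sides (\cite{SvVc}). In \cite[Sect.~5]{SvVb} they state the expectation that $\Sd0$ contains no local basis biorthogonal to the hat functions. For Maxwell's equations, standard test spaces of higher degree are in use (\cite{MZLC26}). These works construct particular pairings. They leave open which standard pairs are stable, and on which meshes.

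\subsection{Contributions}
Call two triangles \emph{neighbours} when they share an edge. A nonempty set $S\subseteq\tria$ that is connected through neighbours will be called
\begin{itemize}
\item \emph{chequered}, if its triangles can be coloured black and white so that neighbours have different colours;
\item \emph{centred}, if one corner of each of its triangles can be marked so that a vertex shared by two neighbours is marked in both or in neither.
\end{itemize}
Thus a centred set is tiled by vertex stars, except near its boundary. Table~\ref{tab} lists five \emph{exceptional pairs}, each with a class of \emph{obstructing sets} and an exponent $t$.

\begin{table}[ht]
\caption{The exceptional pairs.}\label{tab}
\begin{tabular}{lllc}
\toprule
trial space & test space & obstructing sets & $t$\\
\midrule
$\Sc1$ & $\Sd0$ & centred & $1-s$\\
$\Sd0$ & $\Sc2$ & chequered & $s-1$\\
$\Sd1$ & $\Sc3$ & centred & $s-1$\\
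$\Sd2$ & $\Sc4$ & chequered or centred & $s-1$\\
$\Sd4$ & $\Sc6$ & chequered or centred & $s-1$\\
\bottomrule
\end{tabular}
\end{table}

Put $w_T:=|T|^t$, and $w_e:=w_T+w_{T'}$ for an edge $e=T\cap T'$. With $\partial S$ the set of edges between $S$ and $\tria\setminus S$, define
\[
\iota:=\min_{S\text{ obstructing}}\frac{\sum_{e\in\partial S}w_e}{\sum_{T\in S}w_T}.
\]
Let $B_r(T)$ be the set of triangles that can be reached from $T$ in at most $r$ steps between neighbours. Let $R\in\{1,2,\dots,\infty\}$ be the least $r$ for which no $B_r(T)$ is obstructing.

\begin{theorem}\label{thm:main}
Let $s\in[0,1]$ and $\#\tria>4$. The following holds with constants that depend only on $\Gamma$, $s$, the degrees, and the shape regularity of $\tria$.
\begin{enumerate}
\item[(a)] $\beta_s^+(\ell,m)\eqsim1$ for $m\ge\ell$, and $\beta_s^-(\ell,m)\eqsim1$ for $\ell\ge m+3$.
\item[(b)] The constant $\beta$ of an exceptional pair satisfies
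\[
C^{-R}\le\iota\lesssim\beta\lesssim\sqrt{\iota}.
\]
If $\tria$ is quasi-uniform, then, with constants that also depend on the quasi-uniformity,
\[
\frac1{R\sqrt{\log(1+R)}}\lesssim\beta\lesssim\frac1R .
\]
\item[(c)] In all remaining cases the constant is zero.
\end{enumerate}
\end{theorem}

Part (a) is the familiar one. Parts (b) and (c) complete it to a necessary and sufficient criterion that needs no condition on the grading. We draw the following consequences.
\begin{itemize}
\item All five exceptional pairs are stable when edges with two endpoints of odd valence occur within a bounded number of steps of every triangle. A large mesh acquires this property by subdivision of an arbitrarily small fixed fraction of its triangles. Uniform red refinement destroys stability.
\item A uniformly local basis in $\Sd0$ biorthogonal to the hat functions exists if and only if $R$ is bounded. The expectation in \cite{SvVb} is correct for supports within one vertex star, as required there, but not for larger patches of bounded size.
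\item We determine the condition number of the piecewise constant preconditioner of \cite{SvVb}, up to constants, in terms of the mesh and of the weight of its diagonal term. For bounded $R$ that term can be omitted.
\item For mesh sizes tending to zero, we classify all pairings of Raviart--Thomas and Brezzi--Douglas--Marini spaces. For instance, $\RT_k$ tested with $\RT_{k+1}$ is stable on suitable meshes exactly when $k\in\{0,1,2,4\}$.
\end{itemize}

The proofs rest on one observation. At the borderline degrees, a function orthogonal to the test space is continued from a triangle to its neighbour by even or odd reflection. The inf-sup constant is therefore governed by a discrete connection with holonomy in the symmetric group $S_3$.

This holonomy is well known in the theory of colourings (\cite{Fis77,Jos02}). Dynnikov and Novikov (\cite{DN03}) used it to study the equations $\sum_{\nu\in T}u(\nu)=0$, which describe the kernel of the first exceptional pair. The $S_3$-symmetry of orthogonal polynomials on triangles was exploited in \cite{CDS18} to construct nonconforming elements. The bound in terms of $\iota$ is a Cheeger inequality of the type studied in \cite{BSS13}. The passage through mesh-dependent norms is familiar from the Stokes problem (\cite{Sten84}), and the reduction of the vector pairing to two scalar ones follows the idea of \cite{BC07}.

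\subsection{Outline}
Sect.~\ref{sec:not} collects notations and standard estimates. Sect.~\ref{sec:red} replaces the Sobolev norms by weighted $L_2$-norms. Sect.~\ref{sec:crit} treats the borderline degrees, and Sect.~\ref{sec:exc} completes the proof of Theorem~\ref{thm:main} and gives examples. Preconditioners are the topic of Sect.~\ref{sec:prec}. Sect.~\ref{sec:ext} deals with vector fields and with curved surfaces.

\section{Notations}\label{sec:not}
\begin{notations}
We write $a\lesssim b$ for $a\le Cb$ with $C$ as in Theorem~\ref{thm:main}, and $a\eqsim b$ for $a\lesssim b\lesssim a$. A constant $C_R$ may in addition depend on $R$. The scalar product and norm of $L_2(\Gamma)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_{\pm s}$ is the norm of $H^{\pm s}$. Zero is excluded from infima and suprema of quotients.
\end{notations}

\begin{notations}
The triangles are flat and closed. We set $h|_T:=|T|^{1/2}$ and $h_{\max}:=\max h$. A vertex $\nu$ has star $\omega_\nu$ and hat function $\phi_\nu$, and its \emph{valence} is the number of triangles in $\omega_\nu$. By shape regularity, the valences are bounded by some $n_*\lesssim1$, and triangles that touch have comparable sizes. A \emph{gallery} is a sequence of triangles in which consecutive ones are neighbours.

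We put $|p|_T^2:=\fint_Tp^2$ and $\cP_{-1}:=\{0\}$. The product of the three barycentric coordinates of $T$ is $b_T$.
\end{notations}

Let $Q_m$ be the $L_2$-orthogonal projector onto $\Sd m$, and let
\[
Jv:=\sum_\nu\Big(\fint_{\omega_\nu}v\Big)\phi_\nu .
\]
Then $J=JQ_m$, and the $L_2$-adjoint $J'$ maps into $\Sd0$. For $s\in[0,1]$ and $|\sigma|\le1$ we use
\begin{gather}
\|u\|_s\lesssim\|h^{-s}u\|\quad(u\in\Sc\ell),\qquad \|h^sg\|\lesssim\|g\|_{-s}\quad(g\in\Sd m),\label{eq:inv}\\
\|Jv\|_s+\|h^{-s}(v-Jv)\|+\|h^{-s}(v-Q_mv)\|\lesssim\|v\|_s,\qquad\|h^\sigma Jv\|\lesssim\|h^\sigma v\|.\label{eq:app}
\end{gather}
The inverse inequalities \eqref{eq:inv} can be found in \cite{DFGHS04}. The estimates \eqref{eq:app} follow from locality and Poincar\'e's inequality for $s\in\{0,1\}$, and by interpolation in between. For $q\in\Sd0$ with jumps $[q]_e$, the definition of $J$ gives
\begin{equation}\label{eq:jump}
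\|\nabla Jq\|_{L_2(T)}^2+\|q-Jq\|_{L_\infty(T)}^2\lesssim\sum_{e\cap T\ne\emptyset}[q]_e^2 .
\end{equation}

\section{Reduction to weighted $L_2$-norms}\label{sec:red}
For $|\sigma|\le1$, define $\mu_\sigma^\pm(\ell,m)$ like $\beta^\pm_s(\ell,m)$, but with the norms $\|h^{-\sigma}u\|$ and $\|h^\sigma g\|$. All these constants are at most $1$, and
\[
\mu_\sigma^+(\ell,m)=\inf_{u\in\Sc\ell}\frac{\|h^{-\sigma}Q_mu\|}{\|h^{-\sigma}u\|}.
\]

\begin{proposition}\label{prop:red}
For all $\ell\ge1$, $m\ge0$ and $s\in[0,1]$, we have $\beta_s^\pm(\ell,m)\eqsim\mu_s^\pm(\ell,m)$.
\end{proposition}

\begin{proof}
Write $\beta$, $\mu$, $Q$ for short. In proving $\beta\gtrsim\mu$ we may assume $\mu>0$. In proving $\beta\lesssim\mu$ we may assume that $\mu$ is small.

\emph{Positive order.} Let $u\in\Sc\ell$ and $M:=\sup_{g\in\Sd m}\langle u,g\rangle/\|g\|_{-s}$. By the Hahn--Banach theorem there is a $v\in H^s$ with $Qv=Qu$ and $\|v\|_s=M$. Then
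\[
\|u-Jv\|_s\lesssim\|h^{-s}(u-Jv)\|\le\mu^{-1}\|h^{-s}Q(v-Jv)\|\lesssim\mu^{-1}M.
\]
Since $\|Jv\|_s\lesssim M$, we get $\beta\gtrsim\mu$.

Conversely, let $\|h^{-s}u\|=1$ and $\|h^{-s}Qu\|=\mu$. Then $\|u\|_s\gtrsim\|h^{-s}(u-Qu)\|\ge1-\mu$, whereas $\langle u,g\rangle\le\mu\|h^sg\|\lesssim\mu\|g\|_{-s}$ for $g\in\Sd m$.

\emph{Negative order.} By duality, $Q\colon\Sc\ell\to\Sd m$ has a right inverse of norm $\mu^{-1}$ when both spaces carry the norm $\|h^{-s}\cdot\|$. Given $v\in H^s$, apply it to $Q(v-Jv)$ and add $Jv$. This gives a $u\in\Sc\ell$ with $Qu=Qv$ and $\|u\|_s\lesssim\mu^{-1}\|v\|_s$. Hence $\beta\gtrsim\mu$.

Conversely, let $g$ attain $\mu$, with $\|h^sg\|=1$. For $v\in L_2(\Gamma)$ we have $\langle v,J'g\rangle\le\mu\|h^{-s}Jv\|\lesssim\mu\|h^{-s}v\|$, so $\|h^sJ'g\|\lesssim\mu$. Thus $\tilde g:=g-J'g\in\Sd m$ has $\|\tilde g\|_{-s}\gtrsim\|h^s\tilde g\|\gtrsim1$, while
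\[
\langle u,\tilde g\rangle=\langle u-Ju,g\rangle\le\mu\|h^{-s}(u-Ju)\|\lesssim\mu\|u\|_s\quad(u\in\Sc\ell).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:easy}
Theorem~\ref{thm:main}(a) holds. If $\ell\le m+1$ and $\#\tria>4$, then $\beta_s^-(\ell,m)=0$.
\end{corollary}

\begin{proof}
For $m\ge\ell$ we have $\mu_s^+=1$. For $\ell\ge m+3$, the test function $u|_T:=h^{2s}b_Tg$ shows $\mu_s^-\gtrsim1$. Euler's formula gives $\dim\Sc\ell\le\frac12\ell^2\#\tria+2$, whereas $\dim\Sd m=\frac12(m+1)(m+2)\#\tria$. This proves the last claim.
\end{proof}

\section{The borderline degrees}\label{sec:crit}
We now study $\mu^+_\sigma(k,k-1)$ and $\mu^-_\sigma(k+2,k)$.

\subsection{Folds and sections}
For $T\in\tria$ let $E_T:=\cP_k(T)/\cP_{k-1}(T)$, with the quotient norm $|\cdot|$ of $|\cdot|_T$. Composition with an affine bijection $F\colon T\to T'$ is an isometry $F^*\colon E_{T'}\to E_T$. For neighbours $T,T'$, the \emph{fold} $F_{TT'}\colon T\to T'$ is the affine bijection that fixes $e=T\cap T'$ pointwise.

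A \emph{section} is a family $x=(x_T)$ with $x_T\in E_T$. We set
\[
\nabla_e^\pm x:=x_T\mp F_{TT'}^*x_{T'},
\]
whose norm does not depend on the order of $T$ and $T'$. For $|t|\le2$, with $w_T=|T|^t$ and $w_e=w_T+w_{T'}$, put
\[
\|x\|_w^2:=\sum_Tw_T|x_T|^2,\qquad
\lambda_k^\pm(t)^2:=\min_{\|x\|_w=1}\sum_ew_e|\nabla_e^\pm x|^2 .
\]
Note that $\lambda_k^\pm(t)\lesssim1$.

\begin{theorem}\label{thm:conn}
For $|\sigma|\le1$,
\[
\mu_\sigma^+(k,k-1)\eqsim\lambda_k^+(1-\sigma)\quad(k\ge1),\qquad
\mu_\sigma^-(k+2,k)\eqsim\lambda_k^-(\sigma-1)\quad(k\ge0).
\]
\end{theorem}

\begin{proof}
In each case write $\mu$ and $\lambda$ for the two sides.

\emph{Positive order.} Here $\|h^{-\sigma}u\|^2=\sum_Tw_T|u|_T^2$. Identify $E_T$ with the $L_2(T)$-orthogonal complement of $\cP_{k-1}(T)$ in $\cP_k(T)$. Folds preserve these complements.

Restriction to an edge $e$ is injective on $E_T$. Indeed, if $p\in E_T$ vanishes on $e$, then $p=\zeta q$, where $\zeta$ is a barycentric coordinate and $q\in\cP_{k-1}$. Hence $0=\int_Tpq=\int_T\zeta q^2$, and $p=0$. As a fold fixes its edge, it follows that
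\begin{equation}\label{eq:trace}
|\nabla_e^+x|\eqsim\|x_T-x_{T'}\|_{L_\infty(e)}.
\end{equation}

Given $u\in\Sc k$, let $x:=u-Q_{k-1}u$. Its jumps are those of $-Q_{k-1}u$, so \eqref{eq:trace} yields $\lambda\|x\|_w\lesssim\|h^{-\sigma}Q_{k-1}u\|$. Since $\|h^{-\sigma}u\|^2=\|x\|_w^2+\|h^{-\sigma}Q_{k-1}u\|^2$, we get $\mu\gtrsim\lambda$.

Conversely, let $x$ attain $\lambda$, and define $u\in\Sc k$ by averaging the values of $x$ at each Lagrange node. The triangles that contain a node are linked by edges containing that node. So \eqref{eq:trace} gives $\|h^{-\sigma}(u-x)\|\lesssim\lambda$. From $Q_{k-1}u=Q_{k-1}(u-x)$ we conclude $\mu\lesssim\lambda$ when $\lambda$ is small, which suffices.

\emph{Negative order.} For $g\in\Sd k$ put $y_T:=|T|\,g|_T$. Then
\[
\langle u,g\rangle=\sum_T\fint_Tuy_T,\quad
\|h^\sigma g\|^2=\sum_Tw_T|y_T|_T^2,\quad
\|h^{-\sigma}u\|^2=\sum_Tw_T^{-1}|u|_T^2 .
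\]
Let $M:=\sup_{u\in\Sc{k+2}}\langle u,g\rangle/\|h^{-\sigma}u\|$. Let $O_T$ be the orthogonal complement of $\cP_{k-1}(T)$ in $\cP_k(T)$ for the weight $b_T$. Folds preserve these complements too. Write $y_T\in r_T+O_T$ with $r_T\in\cP_{k-1}(T)$, and let $x_T\in E_T$ be the class of $y_T$. Then $|y_T|_T\eqsim|r_T|_T+|x_T|$. For $e=T\cap T'$ put
\[
z_e:=y_T+y_{T'}\circ F_{TT'}\in\cP_k(T),
\]
whose class is $\nabla_e^-x$.

We use two kinds of test functions. The first is $u_T:=b_Tr_T$, supported on $T$. For the second, let $b_e$ be the product of the two barycentric coordinates of $T$ that belong to the endpoints of $e$. Let $u_e$ equal $b_ez_e$ on $T$, its mirror image $(b_ez_e)\circ F_{T'T}$ on $T'$, and zero elsewhere. Both functions lie in $\Sc{k+2}$, and
\begin{equation}\label{eq:tests}
\langle u_T,g\rangle=\fint_Tb_Tr_T^2\eqsim|r_T|_T^2,\qquad
\langle u_e,g\rangle=\fint_Tb_ez_e^2\eqsim|z_e|_T^2 .
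\end{equation}
Testing with $\sum_Tw_Tu_T$ and with $\sum_ew_eu_e$ gives
\[
\sum_Tw_T|r_T|_T^2+\sum_ew_e|z_e|_T^2\lesssim M^2 .
\]
Hence $\lambda\|h^\sigma g\|\lesssim M$, that is, $\mu\gtrsim\lambda$.

Conversely, let $x$ attain $\lambda$, and define $g$ by taking for $y_T$ the representative of $x_T$ in $O_T$. Then $\|h^\sigma g\|\eqsim1$ and $|z_e|_T\eqsim|\nabla_e^-x|$.

Let $\phi$ be a Lagrange basis function of $\Sc{k+2}$, and let $\nu$ be a vertex of the smallest simplex containing its node. Then $\phi$ is supported in $\omega_\nu$ and vanishes on the edges opposite to $\nu$. With $n$ the valence of $\nu$, let $T_1,\dots,T_{2n},T_{2n+1}=T_1$ run \emph{twice} around $\nu$. Let $F_j\colon T_1\to T_j$ be the composition of the first $j-1$ folds. One turn permutes the corners of $T_1$ and fixes $\nu$, so $F_{2n+1}=F_1=\mathrm{Id}$. Consider
\[
\Phi:=\sum_{j=1}^{2n}(-1)^{j-1}\phi\circ F_j\in\cP_{k+2}(T_1).
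\]
On one edge of $T_1$ through $\nu$ we have $F_j=F_{j+1}$ for all odd $j$, and on the other for all even $j$. On both, the terms of $\Phi$ cancel in pairs. On the third edge every term vanishes. Therefore $\Phi\in b_{T_1}\cP_{k-1}(T_1)$, and $\fint_{T_1}\Phi y_{T_1}=0$. It follows that
\[
2|\langle\phi,g\rangle|
=\Big|\sum_{j=1}^{2n}\fint_{T_1}(\phi\circ F_j)\big(y_{T_j}\circ F_j-(-1)^{j-1}y_{T_1}\big)\Big|
\lesssim\sum_{e\ni\nu}|\nabla_e^-x|,
\]
where the last step is by telescoping. Expanding $u\in\Sc{k+2}$ in the Lagrange basis and applying the Cauchy--Schwarz inequality, we obtain $\langle u,g\rangle\lesssim\lambda\|h^{-\sigma}u\|$. So $\mu\lesssim\lambda$.
\end{proof}

\subsection{Parallel sections}
Fix $k$ and a sign. A section is \emph{parallel} on $S\subseteq\tria$ if $\nabla_e^\pm x=0$ for every edge between two triangles of $S$. On a connected set, a parallel section has constant length.

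\begin{lemma}\label{lem:par}
Let $S\subseteq\tria$ be nonempty and connected. A nonzero parallel section on $S$ exists
\begin{itemize}
\item for $(k,\pm)=(1,+)$ and $(1,-)$ if and only if $S$ is centred;
\item for $(0,-)$ if and only if $S$ is chequered;
\item for $(2,-)$ and $(4,-)$ if and only if $S$ is chequered or centred;
\item always, for $(k,+)$ with $k\ge2$ and for $(k,-)$ with $k\notin\{0,1,2,4\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $T\in S$. Composing the folds along a closed gallery in $S$ that starts at $T$ gives a permutation $\pi$ of the corners of $T$. These permutations form a group $\Pi(S)\le S_3$. Each fold reverses the orientation of $\Gamma$, so $\sgn\pi=(-1)^n$ for a gallery of $n$ steps. Thus $\xi\in E_T$ extends to a parallel section if and only if, for all $\pi\in\Pi(S)$,
\begin{equation}\label{eq:fixed}
\pi^*\xi=\xi\quad(\text{sign }+),\qquad\pi^*\xi=(\sgn\pi)\,\xi\quad(\text{sign }-).
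\end{equation}
The set $S$ is chequered exactly when all closed galleries have even length, that is, when $\Pi(S)\subseteq A_3$. A marking as in the definition of a centred set is one that is preserved by folds. So $S$ is centred exactly when $\Pi(S)$ fixes a corner, that is, when $\#\Pi(S)\le2$.

Identify $T$ with the triangle in $\mathbb C$ spanned by the cube roots of unity, and $E_T$ with the homogeneous polynomials of degree $k$. These are spanned by
\[
c_j:=|z|^{k-j}\operatorname{Re}z^j,\quad s_j:=|z|^{k-j}\operatorname{Im}z^j\qquad(0\le j\le k,\ j\equiv k\bmod 2),
\]
where $s_0=0$. The elements fixed by $A_3$ are spanned by those with $3\mid j$. The reflection $z\mapsto\bar z$ fixes $c_j$ and changes the sign of $s_j$.

For $\Pi(S)=S_3$ and sign $+$, a nonzero solution of \eqref{eq:fixed} therefore exists if and only if some admissible $j$ is divisible by $3$, which means $k\ne1$. For sign $-$ this $j$ must be positive, which means $k\notin\{0,1,2,4\}$. These solutions serve for every subgroup.

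Consider the five remaining cases. For $\Pi(S)=A_3$ there is a nonzero solution exactly when $k$ is even. For $\#\Pi(S)=2$ there is one except in the case $(0,-)$. For the trivial group there always is one. This gives the stated list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply the last item of Lemma~\ref{lem:par} with $S=\tria$, together with Theorem~\ref{thm:conn} and Proposition~\ref{prop:red}. This gives $\beta_s^+(\ell,m)\le\beta^+_s(\ell,\ell-1)=0$ for $m<\ell$ and $\ell\ge2$, and $\beta_s^-(m+2,m)=0$ for $m\notin\{0,1,2,4\}$. Corollary~\ref{cor:easy} covers the rest.
\end{proof}

\section{The exceptional pairs}\label{sec:exc}
Fix one of the five cases and an exponent $|t|\le2$, and write $\lambda:=\lambda_k^\pm(t)$ and $\nabla_e:=\nabla_e^\pm$. By Lemma~\ref{lem:par}, the obstructing sets are the connected sets that carry a nonzero parallel section. For $t$ as in Table~\ref{tab} we have shown that
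\begin{equation}\label{eq:betalambda}
\beta\eqsim\lambda .
\end{equation}
So Theorem~\ref{thm:main}(b) follows from Propositions~\ref{prop:cheeger} and~\ref{prop:qu} below.

Using affine maps from a reference triangle, identify all $E_T$ with one Euclidean space $E$. Then $\nabla_ex=x_T-\gamma_ex_{T'}$, where $\gamma_e$ belongs to the finite group of isometries $G:=\{\pm\pi^*\colon\pi\in S_3\}$. We write $w(\cdot)$ for the total weight of a set of triangles or edges.

\subsection{Arbitrarily graded meshes}
\begin{proposition}\label{prop:cheeger}
$C^{-R}\le\iota\lesssim\lambda\le\sqrt\iota$.
\end{proposition}

\begin{proof}
Let $R<\infty$, let $S$ be obstructing, and let $T\in S$. Connected subsets of $S$ are obstructing, so $B_R(T)\not\subseteq S$. Hence an edge of $\partial S$ lies within $R$ steps of $T$. The weights change by a bounded factor in each step, and a triangle has three neighbours. Therefore $w(S)\le C^Rw(\partial S)$, which is the first inequality.

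For the last inequality, extend a parallel section of length one on an obstructing set by zero.

For the middle inequality, let $x$ attain $\lambda$. For a unit vector $v\in E$ and $\tau>0$ define
\[
\rho(\xi):=\sum_{\{\gamma\in G\colon\xi\cdot\gamma v>\tau\}}\gamma v\qquad(\xi\in E).
\]
Then $\rho(\gamma\xi)=\gamma\rho(\xi)$ for $\gamma\in G$. If $|\xi\cdot v|>\tau$, then $\xi\cdot\rho(\xi)>0$, so $\rho(\xi)\ne0$.

Put $y_T:=\rho(x_T)$ and $Z:=\{e\colon\nabla_ey\ne0\}$. Let $S$ consist of the triangles with $y_T\ne0$ that have no edge in $Z$. Every component of $S$ is obstructing. If $T\in S$ has a neighbour $T'\notin S$, then $y_{T'}\ne0$, so $T'$ has an edge in $Z$. Thus $\iota\,w(S)\le w(\partial S)\lesssim w(Z)$. A single triangle is obstructing, so $\iota\lesssim1$, and we obtain
\[
\iota\,w(\{T\colon|x_T\cdot v|>\tau\})\le\iota\,w(\{T\colon y_T\ne0\})\lesssim w(Z).
\]
An edge $e=T\cap T'$ can be in $Z$ only if $\tau$ lies between $x_T\cdot\gamma v$ and $\gamma_ex_{T'}\cdot\gamma v$ for some $\gamma\in G$. Integration against $2\tau\,d\tau$ therefore gives
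\[
\iota\sum_Tw_T(x_T\cdot v)^2\lesssim\sum_{e=T\cap T'}w_e|\nabla_ex|\,(|x_T|+|x_{T'}|)\lesssim\lambda .
\]
Summing over an orthonormal basis of $E$ yields $\iota\lesssim\lambda$.
\end{proof}

\subsection{Quasi-uniform meshes}
Let $h\eqsim h_{\max}$, so that the weights can be replaced by $1$. Since $\Gamma$ is Lipschitz, the number of steps between distinct triangles $T,T'$ is $\eqsim1+\dist(T,T')/h_{\max}$. Consequently $\#B_r(T)\lesssim r^2$ for $r\ge1$, with $\eqsim$ as long as $r$ does not exceed the largest number of steps between two triangles.

We need a discrete Sobolev inequality: for $q\in\Sd0$, $r\ge1$ and $T\in B_r(T_0)$,
\begin{equation}\label{eq:sob}
|q_T-q_{T_0}|^2\lesssim\log(1+r)\sum_{e\text{ in }B_{Cr}(T_0)}[q]_e^2 .
\end{equation}
To see this, let $a\in T$, and let $U$ be a surface ball of radius $\eqsim rh_{\max}$ containing $T$ and $T_0$. Apply the $L_1$-Poincar\'e inequality on the balls about $a$ with radii $2^jh_{\max}\lesssim rh_{\max}$, and telescope. This bounds $|\fint_TJq-\fint_UJq|$ by a multiple of the integral of $|\nabla Jq|/(h_{\max}+|\cdot-a|)$ over a fixed dilation of $U$. The same holds for $T_0$. The Cauchy--Schwarz inequality and \eqref{eq:jump} now give \eqref{eq:sob}.

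\begin{proposition}\label{prop:qu}
On quasi-uniform meshes, $R^{-1}(\log(1+R))^{-1/2}\lesssim\lambda\lesssim R^{-1}$.
\end{proposition}

\begin{proof}
If $R=\infty$, then $\tria$ is obstructing and $\lambda=0$. Otherwise $R$ is at most the largest number of steps between two triangles.

For the upper bound we may assume $R\ge4$. Some $B_{R-1}(T_0)$ carries a parallel section of length one. Multiply it by $R-1-j$ on the triangles that are $j\le R-1$ steps from $T_0$, and extend it by zero. The result has $\sum_e|\nabla_ex|^2\lesssim R^2$ and $\sum_T|x_T|^2\gtrsim R^4$.

For the lower bound we show that, for every section $x$ and every $T_0$,
\begin{equation}\label{eq:point}
|x_{T_0}|^2\lesssim\log(1+R)\sum_{e\text{ in }B_{CR}(T_0)}|\nabla_ex|^2 .
\end{equation}
Summation over $T_0$ then proves the claim.

For a unit vector $\eta\in E$, let $8\delta(\eta)$ be the least distance between distinct points of the orbit $G\eta$. Fix a finite cover of the unit sphere by balls with centres $\eta$ and radii $\delta(\eta)$. Assume $|x_{T_0}|=1$, and choose one of these centres with $|x_{T_0}-\eta|<\delta:=\delta(\eta)$. Note that $\delta\gtrsim1$.

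The function $q_T:=\dist(x_T,G\eta)$ satisfies $|[q]_e|\le|\nabla_ex|$. Suppose that the right-hand side of \eqref{eq:point} is below a sufficiently small constant. Then, by \eqref{eq:sob}, we have $q_T<2\delta$ and $|\nabla_ex|<\delta$ throughout $B_R(T_0)$. Let $y_T\in G\eta$ be nearest to $x_T$. Then $|\nabla_ey|<5\delta$ in $B_R(T_0)$. Being a difference of two points of $G\eta$, the vector $\nabla_ey$ must vanish. So $B_R(T_0)$ is obstructing, contrary to the definition of $R$.
\end{proof}

\subsection{Examples}
One turn around a vertex fixes that vertex. It acts as the identity if the valence is even, and as a transposition if it is odd. Call an edge \emph{odd} when both its endpoints have odd valence. A connected set $S$ that contains the stars of both endpoints of an odd edge has two different transpositions in $\Pi(S)$. It is therefore neither chequered nor centred.

\begin{corollary}\label{cor:odd}
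If every triangle is within $r$ steps of a triangle with an odd edge, then all five exceptional pairs have $R\le r+n_*$ and $\beta\gtrsim C^{-r}$.

For any $\tria$ and any integer $r\ge1$, there is a conforming, shape regular refinement with at most $(1+6/r)\#\tria+6$ triangles on which all five pairs have $R\lesssim r$.
\end{corollary}

\begin{proof}
The first statement follows from the preceding paragraph and Theorem~\ref{thm:main}(b). For the second, choose a maximal set of triangles that are mutually more than $2r$ steps apart. Their sets $B_r(T)$ are disjoint, so there are at most $1+\#\tria/r$ of them. Split each into three at its barycentre, and split two of the three parts in the same way. This adds six triangles, and it creates an edge whose endpoints have valences $5$ and $3$.
\end{proof}

\begin{example}[Uniform refinement]\label{ex:unif}
Under uniform red refinement, the descendants of one initial triangle form a set that is both chequered and centred. So $R\gtrsim h_{\max}^{-1}$ and $\beta\lesssim h_{\max}$ for all five pairs.

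If a conforming mesh arises by bisecting every triangle once, as in \cite[Sect.~7.1]{SvVb}, then marking the new vertices shows that the whole mesh is centred. There $\beta_s^+(1,0)=0$.
\end{example}

\begin{example}[Random diagonals]
Divide each face of a cube into $n\times n$ squares, and choose a diagonal in each square by independent fair coin tosses. With probability tending to $1$, all five pairs satisfy
\[
\log n\lesssim\beta^{-2}\lesssim\log n\,\log\log n .
\]
It suffices to show $R\eqsim\sqrt{\log n}$. The central edge of a block of $2\times3$ squares is odd with probability $\frac14$. For $C\le r\le n$, one can assign to each square $\gtrsim r^2$ disjoint blocks that lie within $r$ steps of it, whatever the diagonals. So $R>r$ has probability at most $6n^2(3/4)^{cr^2}$.

On the other hand, let $r=\lfloor\sqrt{\log_2n}\rfloor$. There are $\gtrsim n^2/r^2$ disjoint blocks of $r\times r$ squares, and in each all diagonals are parallel with probability at least $1/n$. Such a block is chequered and centred.
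\end{example}

\section{Consequences for preconditioning}\label{sec:prec}
\subsection{Local biorthogonal bases}
Equip $\Sc1$ with the hat functions. Equip $\Sd k$ with a basis $(g_i)$ in which each function is supported on one triangle $T$, and the functions $|T|g_i$ belonging to $T$ are orthonormal for $|\cdot|_T$.

\begin{theorem}\label{thm:local}
Consider an exceptional pair with $R<\infty$. Its test space contains a collection $\Psi_\tria$ that is biorthonormal to the basis of the trial space. Each member is supported within $\lesssim R$ steps of its partner, and for $\W_\tria:=\Span\Psi_\tria$ it holds that $\|D_\tria^{-1}\|\le C_R$.

Conversely, suppose that $(\psi_\nu)\subset\Sd0$ is biorthonormal to $(\phi_\nu)$, and that each $\psi_\nu$ is supported within $r$ steps of $\omega_\nu$. Then the first exceptional pair has $R\le r+2n_*$.
\end{theorem}

\begin{proof}
\emph{Positive order.} Put $\xi_T:=\mathbf 1_T/|T|$, and let $T$ have corners $\nu,\nu',\nu''$. The group $\Pi(B_R(T))$ is generated by closed galleries with at most $2R+1$ steps, and it has more than two elements. So there is a closed gallery $T=T_0,\dots,T_n=T$ in $B_R(T)$, with $n\le4R+2$, that permutes the corners cyclically.

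Follow $\nu$ along it: $a_0:=\nu$ and $a_i:=F_{T_{i-1}T_i}(a_{i-1})$. Whenever $a_i\ne a_{i-1}$, these are the two vertices opposite to $T_{i-1}\cap T_i$, so that
\[
\tfrac13\big(u(a_{i-1})-u(a_i)\big)=\langle u,\xi_{T_{i-1}}-\xi_{T_i}\rangle\qquad(u\in\Sc1).
\]
Summing over these $i$ represents $\frac13(u(\nu)-u(\nu'))$, say. The reversed gallery represents $\frac13(u(\nu)-u(\nu''))$. Adding $\langle u,\xi_T\rangle$ to the two, we find
\begin{equation}\label{eq:psi}
u(\nu)=\langle u,\psi_\nu\rangle,\qquad\psi_\nu=\sum_{T'\in B_R(T)}N_{T'\nu}\,\xi_{T'},
\end{equation}
with integers $N_{T'\nu}$ satisfying $\sum_{T'}|N_{T'\nu}|\lesssim R$.

The projector $Pv:=\sum_\nu\langle v,\psi_\nu\rangle\phi_\nu$ onto $\Sc1$ satisfies $\|h^{-s}Pv\|\le C_R\|h^{-s}v\|$. From $Pv=Jv+P(v-Jv)$, \eqref{eq:inv} and \eqref{eq:app}, we get $\|Pv\|_s\le C_R\|v\|_s$. For $f\in H^{-s}$ we have $P'f\in\W_\tria$ and $\langle u,P'f\rangle=\langle u,f\rangle$ on $\Sc1$. This bounds $D_\tria^{-1}$.

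\emph{Negative order.} Let $M_T(g)$ be the supremum of $\langle u,g\rangle$ over all $u\in\Sc{k+2}$ that are supported on $B_R(T)$ and satisfy $|u|\le1$. By \eqref{eq:tests}, a multiple of $M_T(g)$ bounds all $r_{T'}$ and $z_e$ within $B_R(T)$. This set carries no nonzero parallel section, and for given $R$ it has one of finitely many combinatorial types. Hence $|y_T|_T\le C_RM_T(g)$.

By duality, for each $g_i$ on $T$ there is a $\tilde\psi_i\in\Sc{k+2}$ supported on $B_R(T)$, with $|\tilde\psi_i|\le C_R$ and $\langle\tilde\psi_i,g_j\rangle=\delta_{ij}$ for all $j$. Set
\[
Pv:=Jv+\sum_i\langle v-Jv,g_i\rangle\tilde\psi_i .
\]
Then $Q_kP=Q_k$ and $P=PQ_k$, and $\|Pv\|_s\le C_R\|v\|_s$ as before. The functions $\psi_i:=P\tilde\psi_i$ are local, biorthonormal to $(g_i)$, and span the range of $P$. Testing $g$ with $Pv$ bounds $D_\tria^{-1}$.

\emph{The converse.} Suppose that $B_{r+2n_*}(T)$ is centred. Each vertex of a triangle in $B_{r+n_*}(T)$ is then marked in all triangles of its star or in none. Take $u\in\Sc1$ equal to $2$ at the marked ones and $-1$ at the unmarked ones. It has mean zero on every triangle of $B_{r+n_*}(T)$. For a corner $\nu$ of $T$ this gives $u(\nu)=\langle u,\psi_\nu\rangle=0$, a contradiction.
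\end{proof}

\begin{remark}
Support in $\omega_\nu$ itself is never possible, because $3\phi_\nu-1$ has mean zero on each triangle of $\omega_\nu$ and does not vanish at $\nu$.
\end{remark}

\subsubsection{Implementation}
Let $A\colon H^s\to H^{-s}$ and $B\colon H^{-s}\to H^s$ be bounded, symmetric and coercive. In the rest of this section, constants may depend on them. Let $\bm A_\tria$ be the Galerkin matrix of $A$ for the hat functions, and let $\bm N_\tria:=(N_{T\nu})$ be as in \eqref{eq:psi}. The matrix of $D_\tria$ is the identity, so for bounded $R$ a uniform preconditioner is
\[
\bm N_\tria^\top\,\big[(B\xi_T)(\xi_{T'})\big]_{T',T}\,\bm N_\tria .
\]
The sparse integer matrix $\bm N_\tria$ depends only on the connectivity of the mesh.

\subsection{The role of the diagonal term}
Let $\bm B_\tria$ be the Galerkin matrix of $B$ for the basis $(\mathbf 1_T)$. Let $\bm p_\tria$ be the triangle-vertex incidence matrix, and $\bm D_\tria:=\diag(|\omega_\nu|)$. It is shown in \cite[Sects.~5.2 and 6.2]{SvVb} that
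\[
\bm G_\alpha:=\bm D_\tria^{-1}\big(\bm p_\tria^\top\bm B_\tria\bm p_\tria+\alpha\bm D_\tria^{1+s}\big)\bm D_\tria^{-1}
\]
is spectrally equivalent to $\bm A_\tria^{-1}$, uniformly in $\tria$, for each fixed $\alpha>0$.

\begin{theorem}
Uniformly in $\tria$ and $\alpha\in[0,1]$, the spectral condition number satisfies
\[
\kappa(\bm G_\alpha\bm A_\tria)\eqsim\big(\alpha+\lambda_1^+(1+s)^2\big)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $u\in\Sc1$ have nodal values $\bm u$, and put $\bm f:=\bm D_\tria\bm u$. Then $\bm f^\top\bm G_\alpha\bm f\eqsim\|Q_0u\|_{-s}^2+\alpha\|h^su\|^2$. By the cited result for $\alpha=1$, the Rayleigh quotient of $\bm G_\alpha$ relative to $\bm A_\tria^{-1}$ is therefore
\[
\eqsim\alpha+(1-\alpha)\vartheta(u),\qquad\vartheta(u):=\frac{\|Q_0u\|_{-s}^2}{\|Q_0u\|_{-s}^2+\|h^su\|^2}.
\]
We have $\vartheta\le1$ and $\vartheta(1)\eqsim1$. By Theorem~\ref{thm:conn}, it remains to show that $\inf\vartheta\eqsim\mu^2$ for $\mu:=\mu_{-s}^+(1,0)$.

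The lower bound follows from \eqref{eq:inv}. For the upper bound assume that $\mu$ is small. Let $\|h^su\|=1$, and let $g:=Q_0u$ satisfy $\|h^sg\|=\mu$. Then $\tilde u:=u-Jg$ has $\|h^s\tilde u\|\gtrsim1$. The operator $Q_0J$ is symmetric, because $\langle Q_0Jv,v'\rangle=\frac13\sum_\nu|\omega_\nu|^{-1}\int_{\omega_\nu}v\int_{\omega_\nu}v'$. Hence
\[
\langle Q_0\tilde u,v\rangle=\langle g,v-Jv\rangle\lesssim\mu\|v\|_s\qquad(v\in H^s),
\]
and $\vartheta(\tilde u)\lesssim\mu^2$.
\end{proof}

In particular, $\bm G_0$ is a uniform preconditioner when $R$ is bounded. Under uniform red refinement it gives $\kappa\gtrsim h_{\max}^{-2}$.

\section{Extensions}\label{sec:ext}
\subsection{Divergence-conforming elements}
Let $\X:=H^{-1/2}(\Div,\Gamma)$, the energy space of the electric field integral equation. With $\bm n$ the outer normal, let $b(\bm u,\bm v):=\int_\Gamma\bm u\cdot(\bm n\times\bm v)$. We use the following standard facts (\cite{BCS02,BH03}). The antisymmetric form $b$ extends boundedly to $\X\times\X$, and
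\begin{gather*}
\|\Div\bm v\|_{-1/2}\lesssim\|\bm v\|_\X\lesssim\|\bm v\|+\|\Div\bm v\|_{-1/2},\\
\|\curl p\|_\X\eqsim\inf_{c\in\R}\|p-c\|_{1/2},\qquad|b(\bm v,\curl p)|=|\langle p,\Div\bm v\rangle| .
\end{gather*}

Number the spaces $\RT_0\subset\BDM_1\subset\RT_1\subset\BDM_2\subset\cdots$ on $\tria$ as $\X_1\subset\X_2\subset\cdots$. They belong to the complexes
\[
\Sc\ell\xrightarrow{\ \curl\ }\X_n\xrightarrow{\ \Div\ }\Sd m,\qquad\ell=\lfloor n/2\rfloor+1,\quad m=\lceil n/2\rceil-1,
\]
which are exact on each triangle (\cite{BBF13}).

\begin{lemma}\label{lem:dec}
There is a linear map $L$ from $\{g\in\Sd m\colon\int_\Gamma g=0\}$ to $\X_n$ with $\Div Lg=g$ and $\|Lg\|\lesssim\|g\|_{-1}$. There is a space $\ZZ\subset\X_1$ of divergence-free fields with
\begin{equation}\label{eq:Z}
\|\bm z\|\lesssim\sup_{\bm z'\in\ZZ}\frac{b(\bm z,\bm z')}{\|\bm z'\|}\qquad(0\ne\bm z\in\ZZ),
\end{equation}
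such that every $\bm v\in\X_n$ can be written as
\begin{equation}\label{eq:dec}
\bm v=L\Div\bm v+\bm z+\curl p,\qquad\|\bm z\|+\|p\|_{1/2}\lesssim\|\bm v\|_\X,
\end{equation}
with $\bm z\in\ZZ$, $p\in\Sc\ell$ and $\int_\Gamma p=0$.
\end{lemma}

\begin{proof}
The $L_2$-norm on $\X_1$ is equivalent to the Euclidean norm of the edge fluxes. By duality, the least Euclidean norm of fluxes with divergence $Q_0g$ is the supremum of $\langle g,q\rangle$ over $q\in\Sd0$ with $\sum_e[q]_e^2=1$. Adding a constant to $q$, we may assume $\int_\Gamma Jq=0$. Then \eqref{eq:jump} and \eqref{eq:inv} give
\[
\langle g,q\rangle\le\|g\|_{-1}\|Jq\|_1+\|hg\|\,\|h^{-1}(q-Jq)\|\lesssim\|g\|_{-1}.
\]
On each $T$, the remainder $g-Q_0g$ is the divergence of a field of the local space with zero normal trace. By scaling, its norm is $\lesssim\|hg\|_{L_2(T)}$. The sum of these fields and the minimizer above defines $Lg$.

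Fix Lipschitz maps $\theta_i\colon\Gamma\to\R/\mathbb Z$ that represent a basis of the first cohomology of $\Gamma$. (There are none if $\Gamma$ is simply connected.) On each triangle lift $\theta_i$ to $\R$, interpolate it linearly, and take the $\curl$. This defines divergence-free fields $\bm z_i\in\X_1$ with $\|\bm z_i\|\lesssim1$. They differ from $\curl\theta_i$ by the $\curl$ of a single-valued function. So, up to sign, $[b(\bm z_i,\bm z_j)]$ is the intersection matrix of the basis, which is invertible and independent of $\tria$. This gives \eqref{eq:Z} for $\ZZ:=\Span\{\bm z_i\}$.

Choose $\bm z\in\ZZ$ with the same fluxes across closed curves as the divergence-free field $\bm v-L\Div\bm v$. Their difference is $\curl p$, and $p\in\Sc\ell$ by local exactness. Since $b(\bm z,\bm z')=b(\bm v-L\Div\bm v,\bm z')$ for $\bm z'\in\ZZ$, the bound for $\bm z$ follows from \eqref{eq:Z}. The bound for $p$ follows by the triangle inequality.
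\end{proof}

\begin{theorem}\label{thm:maxwell}
Let $(\ell,m)$ and $(\ell',m')$ be the degrees belonging to $\X_n$ and $\X_{n'}$. Put $\beta^+:=\beta_{1/2}^+(\ell,m')$, $\beta^-:=\beta_{1/2}^-(\ell',m)$ and
\[
\beta^\times:=\inf_{\bm u\in\X_n}\ \sup_{\bm v\in\X_{n'}}\frac{b(\bm u,\bm v)}{\|\bm u\|_\X\|\bm v\|_\X}.
\]
Then
\[
\beta^+\beta^-\lesssim\beta^\times\lesssim\min\big(\beta^+,\ \beta^-+h_{\max}^{1/2}\big).
\]
\end{theorem}

\begin{proof}
Let $\tilde L$ be the map of Lemma~\ref{lem:dec} for $\X_{n'}$.

For the lower bound assume $\beta^+\beta^->0$. Decompose $\bm u\in\X_n$ as in \eqref{eq:dec}, and put $M:=\sup_{\bm v\in\X_{n'}}b(\bm u,\bm v)/\|\bm v\|_\X$. Testing with $\curl\Sc{\ell'}$ gives $\|\Div\bm u\|_{-1/2}\lesssim M/\beta^-$, and so $\|L\Div\bm u\|_\X\lesssim M/\beta^-$. Testing with $\ZZ$ then gives $\|\bm z\|\lesssim M/\beta^-$. For $g\in\Sd{m'}$ with mean $\bar g$, it follows that
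\[
|\langle p,g\rangle|=\big|b\big(\bm u-L\Div\bm u-\bm z,\ \tilde L(g-\bar g)\big)\big|\lesssim\frac{M}{\beta^-}\|g\|_{-1/2}.
\]
Thus $\|p\|_{1/2}$, and with it $\|\bm u\|_\X$, is $\lesssim M/(\beta^+\beta^-)$.

Since $\beta^\times\lesssim1$, each upper bound needs a proof only when the scalar constant in it is small. Let $p$ attain $\beta^+$, with $\|p\|_{1/2}=1$. Its mean is $\lesssim\beta^+$ in modulus, so $\|\curl p\|_\X\gtrsim1$. Moreover $|b(\curl p,\bm v)|\lesssim\beta^+\|\bm v\|_\X$ on $\X_{n'}$. Hence $\beta^\times\lesssim\beta^+$.

Next take a function attaining $\beta^-$ and subtract its mean. This gives a $g\in\Sd m$ with mean zero, $\|g\|_{-1/2}\eqsim1$, and $|\langle p,g\rangle|\lesssim\beta^-\|p\|_{1/2}$ on $\Sc{\ell'}$. Splitting $v\in H^1$ as $Jv+(v-Jv)$ shows that
\[
\|g\|_{-1}\lesssim\beta^-+\|hg\|\lesssim\beta^-+h_{\max}^{1/2}=:\varepsilon .
\]
So $\bm u:=Lg$ has $\|\bm u\|_\X\gtrsim1$ and $\|\bm u\|\lesssim\varepsilon$. For $\bm v=\tilde L\Div\bm v+\bm z+\curl p\in\X_{n'}$ we conclude that
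\[
|b(\bm u,\bm v)|\le\|\bm u\|\,\|\tilde L\Div\bm v+\bm z\|+|\langle p,g\rangle|\lesssim\varepsilon\|\bm v\|_\X .\qedhere
\]
\end{proof}

\begin{corollary}
If $n'\ge n+3$, then $\beta^\times\eqsim1$ on all shape regular meshes. For $n'\le n+2$, the following holds along any uniformly shape regular sequence with $h_{\max}\to0$.
\begin{enumerate}
\item[(a)] For $k\in\{0,1,2,4\}$, $\RT_k$ tested with $\RT_{k+1}$ has $\liminf\beta^\times>0$ if and only if $\liminf\iota>0$ for the exceptional pair with trial space $\Sd k$, at $s=\frac12$.
\item[(b)] $\RT_0$ tested with $\BDM_1$ has $\liminf\beta^\times>0$ if and only if $\liminf\iota>0$ for the first two exceptional pairs, at $s=\frac12$.
\item[(c)] For every other pair, $\beta^\times\lesssim h_{\max}^{1/2}$.
\end{enumerate}
The five pairs in (a) and (b) are stable on the meshes of Corollary~\ref{cor:odd} with $r$ fixed.
\end{corollary}

\begin{proof}
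Note that $n=\ell+m$ and $\ell-m\in\{1,2\}$. If $n'\ge n+3$, then $m'\ge\ell$ and $\ell'\ge m+3$, so Theorem~\ref{thm:main}(a) applies to both scalar pairs.

Let $n'\le n+2$ and $\beta^+\beta^-\ne0$. By Theorem~\ref{thm:main}(c), $\ell'\ge m+2$, and either $m'\ge\ell$ or $(\ell,m')=(1,0)$. In the first case $m'=\ell$ and $\ell'=m+2$. Then both spaces are of Raviart--Thomas type and $m\in\{0,1,2,4\}$, which is (a). In the second case $(n,n')=(1,2)$, which is (b). Now combine Theorems~\ref{thm:maxwell} and~\ref{thm:main}(b).
\end{proof}

\subsection{Curved surfaces}
Let $\tilde\Gamma$ be a bi-Lipschitz image of $\Gamma$ whose Jacobian $j$ is Lipschitz on each triangle, uniformly in $\tria$. Lift the scalar spaces to $\tilde\Gamma$, and denote their constants by $\tilde\beta_s^\pm$. The pairing becomes $\int_\Gamma ugj$.

With $Q_m$ and $J$ defined by this scalar product, \eqref{eq:inv} and \eqref{eq:app} remain valid, and so does Proposition~\ref{prop:red}. Replacing $j$ by $Q_0j$ changes the pairing by $\lesssim h_{\max}\|h^{-s}u\|\|h^sg\|$, and the factor $Q_0j\eqsim1$ can be absorbed into $g$. Therefore
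\[
\tilde\beta_s^\pm+h_{\max}\eqsim\beta_s^\pm+h_{\max}.
\]
As $h_{\max}\to0$, the same scalar pairs are thus stable on $\tilde\Gamma$ as on $\Gamma$.

\section{Conclusion}
On closed polyhedral surfaces and shape regular meshes, the polynomial degrees decide whether a standard pairing on a single mesh is stable, except for five scalar and five vector pairs. For these ten, stability is decided by the chequered and centred patches of the mesh. Uniform red refinement makes them unstable, and evenly spread odd edges make them stable. In the latter situation the scalar pairs yield uniform preconditioners with a diagonal coupling matrix, without a dual mesh or a separate bubble term.

We have not treated surfaces with boundary or the dependence of the constants on the degrees. The bounds in terms of $R$ on quasi-uniform meshes leave a factor $\sqrt{\log(1+R)}$ open, whereas the equivalence \eqref{eq:betalambda} has no such gap.

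\end{document}
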